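# Can the fermionic nonlinear σ model break replica symmetry spontaneously?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oscillatory level correlations come from saddle points of the fermionic replica σ model which are said to break replica symmetry. We ask whether this symmetry breaks spontaneously when the gradient term is kept and the volume grows. We treat the lattice model, at positive integer replica number $n$, in all three Dyson classes. At nonzero imaginary frequency the spatial average of $Q$ never breaks the symmetry, whatever the graph and the stiffness. For even $n$ and a real frequency that alternates in sign between neighbouring sites, it does so in $d\ge3$, above an explicit stiffness that does not depend on the frequency. For even $n$ and a uniform real frequency we prove symmetry breaking in the ordered phase in two iterated limits. One of them rests on showing that, for generic short-range couplings in $d\ge3$, the zero-mode integral becomes exact at every stiffness. The case of a uniform real frequency held fixed as the volume grows remains open.

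## I. Introduction

The replica nonlinear σ model [1] was long regarded as a perturbative tool, since it seemed to miss the oscillations of the two-level correlation function [2]. Kamenev and Mézard [3] and Yurkevich and Lerner [4] recovered them from additional saddle points. In the formulation of Ref. [4] these fill manifolds $\mathsf G_p\times\mathsf G_p$, $p=0,\dots,n$, inside the target space. For $0<p<n$ they carry massless modes, and their individual points are not invariant under rotations of the retarded replicas among themselves.

Kamenev and Mézard called the massless modes Goldstone modes. Zirnbauer [5] objected that a zero-dimensional integral over a symmetric manifold breaks no symmetry, because spontaneous breaking requires infinitely many degrees of freedom. The model with its gradient term has infinitely many. Does it then develop long-range order that distinguishes one retarded replica from another? To our knowledge this has not been asked.

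The known rigorous results do not decide the matter. Infrared bounds [6,7] give order at zero frequency, where the weight is positive and retarded and advanced replicas are equivalent. Related theorems concern the hyperbolic σ model [8] and chiral symmetry on the lattice [9]. Here the issue is the smaller symmetry left by a nonzero frequency, and a real frequency makes the weight complex.

We obtain the following answers, for integer $n$ and all three classes.

1. At nonzero imaginary frequency the spatial average of $Q$ is asymptotically replica symmetric, on every graph and at every stiffness (Theorem 1).
2. At real frequency and even $n$, on every graph, the manifold $p=n/2$ is a most favourable direction for a source. Moreover, any long-range order of the spatial average forces order that breaks replica symmetry (Theorem 2).
3. For even $n$, $d\ge3$ and large stiffness, a real frequency of alternating sign and arbitrary magnitude gives such order with no source at all (Theorem 3).
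4. For even $n$ and a uniform real frequency, the ordered phase breaks the symmetry in two iterated limits. In the first, the frequency tends to zero after the volume has become infinite, with a source that is an arbitrarily small fraction of it (Theorem 4). In the second, there is no source, the frequency is a large multiple of the level spacing, $d\ge3$, and the couplings are generic (Theorem 5).

Our method is to run the derivation of the σ model backwards, so that the partition function becomes an average of determinants. The representation is of a familiar kind: it uses Wegner's orbital model [10], the scaling of Ref. [11], and the orthogonal–symplectic duality [12]. Inequalities between determinants then give correlation inequalities for $Q$. This idea is borrowed from the work of Weingarten, Vafa and Witten on gauge theories [13], and Theorem 1 is a σ-model counterpart of the Vafa–Witten theorem. At real frequency the inequalities turn out to favour symmetry breaking.

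Section II defines the model. Sections III and IV treat imaginary and real frequency on an arbitrary graph. Section V proves long-range order at alternating frequency, and Sections VI and VII deal with uniform frequency. Section VIII states what is left open. The determinant representation is derived in the Appendix.

## II. Formulation of the problem

Let $\mathbb F=\mathbb H,\mathbb C,\mathbb R$ for $\beta=1,2,4$, and let $\mathsf S(k)$ be the group of unitary $k\times k$ matrices over $\mathbb F$. Denote by $\mathcal H$ the space of Hermitian $2n\times2n$ matrices over $\mathbb F$. The symbol Tr means the real part of the trace, extended linearly to complex combinations. The target space is

$$\mathsf G=\{Q\in\mathcal H:\ Q^2=1,\ \mathrm{Tr}\,Q=0\},$$

with invariant probability measure $dQ$. It lies in the traceless part of $\mathcal H$, whose dimension is

$$N=(2n-1)(1+4n/\beta).$$

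Take $V$ sites and symmetric couplings $J_{xy}\ge0$ with $J_{xx}=0$. For sources $A_x$ in the complexification of $\mathcal H$, put

$$Z[A]=\int\prod_x dQ_x\,\exp\Big[\frac12\sum_{x,y}J_{xy}\,\mathrm{Tr}\,Q_xQ_y+\sum_x\mathrm{Tr}\,A_xQ_x\Big].\tag{2.1}$$

Normalized averages are written $\langle\cdots\rangle_A$. Let $\Lambda=\mathrm{diag}(1_n,-1_n)$. With nearest-neighbour couplings and $A_x=i\omega\Lambda$, Eq. (2.1) is the lattice form of the functional of Ref. [4], with $\omega$ the frequency per site in suitable units. Imaginary frequency means $A_x=h\Lambda$ with $h>0$.

The frequency term preserves the *replica symmetry* $\mathsf S(n)\times\mathsf S(n)$. The constant saddle points obey $[Q,\Lambda]=0$. They form the orbits $\mathsf G_p\times\mathsf G_p$ of

$$\Lambda_p=\mathrm{diag}(1_{n-p},-1_p,-1_{n-p},1_p).$$

For even $n$ we write $\Sigma=\Lambda_{n/2}$. For $n\ge2$ we measure symmetry breaking by

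$$\chi=\tfrac12\big\langle(M^{11}-M^{22})^2\big\rangle,\qquad M=\frac1V\sum_xQ_x .\tag{2.2}$$

Replicas 1 and 2 are both retarded, so $\langle M^{11}-M^{22}\rangle=0$ by symmetry. Spontaneous breaking means that $\chi$ stays away from zero as $V\to\infty$.

On the torus $(\mathbb Z/L)^d$ we always take $L\ge4$ even, with periodized, translation-invariant, summable couplings. The even convex functions

$$f_L(h)=V^{-1}\ln\big(Z[h\Lambda]/Z[0]\big)$$

then converge locally uniformly to a limit $f$. We set

$$m=f'(0+)/2n,\tag{2.3}$$

and call the phase ordered if $m>0$.

To introduce the determinants, place $W$ orbitals on each site, with $W$ even, and put $S_{xy}=W\delta_{xy}+J_{xy}$. Let $H$ be a centred Gaussian Hermitian $WV\times WV$ matrix over $\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$, whose real components are independent up to Hermiticity. Each component of an off-diagonal entry $H_{xj,yk}$ has variance $S_{xy}/\beta$. Diagonal entries have variance $2S_{xx}/\beta$. This is where $J_{xy}\ge0$ is needed. We write $\mathbb E$ for the average over $H$, and $\hat A=\bigoplus_x1_W\otimes A_x$.

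For $\beta=2$, Det and tr are the ordinary determinant and trace. For $\beta=1,4$, write quaternions as $2\times2$ complex matrices and let $\mathcal J$ be the standard symplectic form. Then $\mathrm{Det}\,K=\mathrm{Pf}(\mathcal JK)$, so that $(\mathrm{Det}\,K)^2=\det K$, and tr is half the complex trace. In every case $d\ln\mathrm{Det}\,K=\mathrm{tr}\,K^{-1}dK$.

**Lemma.** *For a fixed graph there are constants $c_W>0$ such that*

$$Z[A]=\lim_{W\to\infty}c_W\,\mathbb E\,\mathrm{Det}\big(H\otimes1+i\hat A\big),\tag{2.4}$$

*locally uniformly in $A$.*

The proof is in the Appendix. Both sides are entire in $A$, so derivatives converge as well.

For diagonal sources $A_x=\mathrm{diag}(z^1_x,\dots,z_x^{2n})$, the determinant factorizes as

$$\prod_{a=1}^{2n}\mathcal D(z^a),\qquad \mathcal D(z)=\mathrm{Det}(H+iz),\qquad\overline{\mathcal D(z)}=\mathcal D(-\bar z).\tag{2.5}$$

If $z$ does not depend on $x$, then $\mathcal D(z)=\prod_j(E_j+iz)$, where $E_j$ are the real eigenvalues of $H$.

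## III. Imaginary frequency

**Theorem 1.** *Take any graph and any $n\ge1$. If the source $A\in\mathcal H$ is uniform, with eigenvalues $h_a$, then*

$$Z[A]\le\prod_{a=1}^{2n}Z[h_a\Lambda]^{1/2n},\qquad Z[A]\le Z[\bar h\Lambda],\qquad \bar h=\Big(\frac{\mathrm{Tr}A^2}{2n}\Big)^{1/2}.\tag{3.1}$$

*Let $h>0$, and let $T\in\mathcal H$ satisfy $\mathrm{Tr}\,T^2=1$ and $\mathrm{Tr}\,T\Lambda=0$. Then, for real $t$,*

$$\big\langle e^{tV\,\mathrm{Tr}\,TM}\big\rangle_{h\Lambda}\le e^{Vt^2/2h}.\tag{3.2}$$

*In particular, $\chi\le1/(hV)$ for $n\ge2$.*

*Proof.* By invariance under $\mathsf S(2n)$ we may take $A$ diagonal. Equations (2.4) and (2.5) give

$$Z[A]\le\liminf c_W\,\mathbb E\prod_a|\mathcal D(h_a)|,\qquad Z[h\Lambda]=\lim c_W\,\mathbb E|\mathcal D(h)|^{2n}.$$

Hölder's inequality gives the first bound in (3.1). The second follows by applying

$$\prod_a(E_j^2+h_a^2)\le(E_j^2+\bar h^2)^{2n}$$

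to each eigenvalue.

For $A=h\Lambda+tT$ we have $\bar h\le h+t^2/(4nh)$. Since $|\partial_h\ln Z[h\Lambda]|\le2nV$, this proves (3.2). Its second-order term in $t$, for $T=\mathrm{diag}(1,-1,0,\dots,0)/\sqrt2$, bounds $\chi$. ∎

We shall use two consequences.

First, let $g(t)$ be $V^{-1}$ times the logarithm of the left side of (3.2). It is convex, and it is nonnegative because $\langle M\rangle_{h\Lambda}$ is proportional to $\Lambda$. Hence $0\le g'(t)\le g(2t)/t\le2t/h$ for $t>0$. For even $n$ and $\delta>0$, the choice $T=\Sigma/\sqrt{2n}$ gives

$$0\le\frac1{2n}\langle\mathrm{Tr}\,\Sigma M\rangle_{h\Lambda+\delta h\Sigma}\le2\delta.\tag{3.3}$$

Second, on the torus apply the first bound in (3.1) to $A=\pm h\,vv^\dagger$, with $v$ a unit vector:

$$\big\langle e^{\pm hVv^\dagger Mv}\big\rangle_0\le e^{Vf_L(h)/2n}.$$

Given $\delta>0$, choose $h>0$ with $f(h)/2n<(m+\delta/2)h$. For large $L$, the probability that $|v^\dagger Mv|>m+\delta$ is then at most $2e^{-Vh\delta/2}$. Using a finite net of vectors $v$, we find for the operator norm that

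$$\|M\|\le m+o(1)\quad\text{in probability at }A=0.\tag{3.4}$$

## IV. Real frequency

Now let $n$ be even, and allow the real frequency $\omega_x$ to depend on the site. By (2.5), this compares the spectra of $H-\omega$ and $H+\omega$, with $\omega$ acting as a potential.

**Theorem 2.** *Take any graph, any even $n$, and any real $\omega_x$.*

*(a) For real $\epsilon$ we have $Z[i\omega\Lambda+\epsilon\Sigma]>0$, and*

$$\big|Z[i\omega\Lambda+\epsilon Q]\big|\le Z[i\omega\Lambda+\epsilon\Sigma]\qquad\text{for every }Q\in\mathsf G.\tag{4.1}$$

*(b) At $A_x=i\omega_x\Lambda$, both $\chi$ and $\langle\mathrm{Tr}M^2\rangle$ are real, $\chi\ge0$, and*

$$\chi\ge\frac1N\langle\mathrm{Tr}M^2\rangle.\tag{4.2}$$

Thus no $\Lambda_p$, including the replica-symmetric $\Lambda$, is a better direction than $\Lambda_{n/2}$. For one site, $\beta=2$ and $\epsilon=0$, positivity is known from the theory of "kissing" polynomials [14].

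*Proof of (a).* Put $z_\pm=\epsilon\pm i\omega$. The source $i\omega\Lambda+\epsilon\Sigma$ has the entries $z_+,z_-,-\bar z_+,-\bar z_-$, each $n/2$ times. Therefore

$$Z[i\omega\Lambda+\epsilon\Sigma]=\lim c_W\,\mathbb E\,|\mathcal D(z_+)\mathcal D(z_-)|^n\ge0.\tag{4.3}$$

For the source $i\omega\Lambda+\epsilon Q$, let $K$ be the matrix in (2.4), in its complex representation. Split it into blocks by the replica index, which is doubled when $\beta=1$. Since $Q^2=1$, the diagonal blocks of $K^\dagger K$ are $(H\mp\omega)^2+\epsilon^2$. By Fischer's inequality, $\det K^\dagger K$ is at most the product of the determinants of these blocks. Thus $|\mathrm{Det}\,K|\le|\mathcal D(z_+)\mathcal D(z_-)|^n$, which gives (4.1).

To show that (4.3) is not zero, replace the $n$ entries $-\bar z_\pm$ by a real number $-s$, and call the new source $B(s)$. The Cauchy–Schwarz inequality gives

$$|Z[B(s)]|^2\le Z[i\omega\Lambda+\epsilon\Sigma]\;Z[s\Lambda].$$

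The factor depending on $s$ in the integrand of $Z[B(s)]$ is $\exp(\frac s2\sum_x\mathrm{Tr}\,\Sigma Q_x)$. As $s\to\infty$ it concentrates at the single configuration $Q_x=\Sigma$, where the remaining continuous factor is nonzero. So $Z[B(s)]\ne0$ for large $s$.

*Proof of (b).* Let $\mathcal D_\pm=\mathrm{Det}(H\mp\omega)$ and $G_\pm=(H\mp\omega)^{-1}$. The former are real and the latter Hermitian. Write $G_a=G_+$ for a retarded index and $G_a=G_-$ for an advanced one.

Let $T$ be real symmetric with $\mathrm{Tr}\,T^2=1$. Differentiating (2.4) twice along $T$ gives

$$V^2Z\,\langle(\mathrm{Tr}\,TM)^2\rangle=\lim c_W\,\mathbb E\,(\mathcal D_+\mathcal D_-)^n\Big[\sum_{a,b}T_{ab}^2\,\mathrm{tr}\,G_aG_b-\Big(\sum_aT_{aa}\,\mathrm{tr}\,G_a\Big)^2\Big].\tag{4.4}$$

The weight $(\mathcal D_+\mathcal D_-)^n$ is nonnegative and cancels all the poles. The right side is real.

For $T=\mathrm{diag}(1,-1,0,\dots,0)/\sqrt2$ the bracket equals $\mathrm{tr}\,G_+^2$, so $\chi\ge0$. The same matrix placed in the advanced block gives $\mathrm{tr}\,G_-^2$. The two averages are equal, because $Q\mapsto-\sigma Q\sigma$, with $\sigma$ exchanging the blocks, preserves the weight in (2.1).

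For general $T$, drop the negative square in (4.4) and use

$$2\,\mathrm{tr}\,G_aG_b\le\mathrm{tr}\,G_a^2+\mathrm{tr}\,G_b^2.$$

This yields $\langle(\mathrm{Tr}\,TM)^2\rangle\le\chi$.

The traceless part of $\mathcal H$ has an orthonormal basis made of real diagonal matrices and of matrices $(ue_{ab}+\bar ue_{ba})/\sqrt2$, where $e_{ab}$ are matrix units and $u\in\mathbb F$ has modulus one. Conjugation by a diagonal unitary matrix is a symmetry and reduces $u$ to 1. So the bound holds for all $N$ basis elements, and summing gives (4.2). ∎

Inequality (4.2) fails at imaginary frequency, where $M$ acquires a finite component along $\Lambda$ while $\chi\to0$. At real frequency the replica-symmetric component cannot carry the order alone.

## V. Long-range order at alternating frequency

Put

$$\gamma(q)=2\sum_{i=1}^d(1-\cos q_i),\qquad I_d=\int_{[-\pi,\pi]^d}\frac{d^dq}{(2\pi)^d}\,\frac1{\gamma(q)}.$$

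This integral is finite for $d\ge3$, and $I_3\approx0.253$.

**Theorem 3.** *Let $n$ be even and $d\ge3$. Take the nearest-neighbour coupling $J>0$ on the torus, and $A_x=i\omega(-1)^{x_1+\dots+x_d}\Lambda$. For every real $\omega$,*

$$\liminf_{L\to\infty}\chi\ \ge\ \frac{2n}N-\frac{I_d}J.\tag{5.1}$$

*Hence replica symmetry is spontaneously broken whenever $J>NI_d/2n$.*

*Proof.* We use the Gaussian domination argument of Refs. [6,7], and repeat it because the weight is complex. Write $d\mu_x=e^{\mathrm{Tr}A_xQ_x}dQ_x$. For a unit $T\in\mathcal H$ and a real function $\phi$ on the sites, define

$$\mathcal Z(\phi)=\int\prod_xd\mu_x\,\exp\Big[-\frac J2\sum_{\langle xy\rangle}\mathrm{Tr}\big(Q_x-Q_y+(\phi_x-\phi_y)T\big)^2\Big].$$

By Theorem 2, $\mathcal Z(0)>0$.

A reflection $\theta$ in a pair of planes bisecting bonds exchanges the two sublattices. Therefore $\mu_{\theta x}=\overline{\mu_x}$. Write the Gaussian factor of each bisected bond as a Fourier integral with positive weight. Then $\mathcal Z(\phi)$ becomes an $L^2$ scalar product of the integrals over the two halves, and

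$$|\mathcal Z(\phi)|^2\le\mathcal Z(\phi^+)\,\mathcal Z(\phi^-).\tag{5.2}$$

Here $\phi^\pm$ are the $\theta$-symmetric functions that agree with $\phi$ on one half or the other.

The function $|\mathcal Z|$ depends only on the gradient of $\phi$ and vanishes as this gradient grows, so it attains a positive maximum. Choose a maximizer with the fewest bonds of nonzero gradient. If it has such a bond, reflect through that bond. By (5.2) both $\phi^\pm$ are maximizers, and one of them has fewer such bonds, which is a contradiction. Hence $|\mathcal Z(\phi)|\le\mathcal Z(0)$ for all $\phi$.

Now let $\phi$ be a real normalized eigenfunction of minus the lattice Laplacian, with eigenvalue $\gamma>0$. Put $\Phi=\sum_x\phi_x\mathrm{Tr}\,TQ_x$. For real $s$,

$$\mathcal Z(s\phi)/\mathcal Z(0)=e^{-s^2J\gamma/2}\,\langle e^{-sJ\gamma\Phi}\rangle.$$

The real part is at most one. Averaging over $\pm s$ and expanding to second order gives $\mathrm{Re}\langle\Phi^2\rangle\le1/(J\gamma)$.

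Sum this over the nonconstant eigenfunctions and over an orthonormal basis of traceless $T$. Since $\mathrm{Tr}\,Q_x^2=2n$, Parseval's identity yields

$$\langle\mathrm{Tr}M^2\rangle\ge2n-\frac N{JV}\sum_{q\ne0}\frac1{\gamma(q)}.\tag{5.3}$$

Together with (4.2), this proves (5.1). ∎

At $A=0$, Eq. (5.3) is the usual infrared bound, valid for every $n$. Combined with (3.4) it shows that

$$m^2\ge1-\frac{NI_d}{2nJ}.\tag{5.4}$$

## VI. Small uniform frequency in infinite volume

A uniform real frequency is not turned into its complex conjugate by reflections, so (5.2) is lost. We use instead the harmonicity of $\ln|\mathcal D(z)|$.

**Theorem 4.** *Let $n$ be even, and take any translation-invariant summable couplings $J_{xy}\ge0$ on the torus. For every fixed $\delta>0$,*

$$\lim_{\omega\downarrow0}\ \limsup_{L\to\infty}\ \big\|\langle M\rangle_{i\omega\Lambda+\delta\omega\Sigma}-m\Sigma\big\|=0.\tag{6.1}$$

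A source that is an arbitrarily small fraction of the frequency thus produces the full order parameter on the manifold $p=n/2$. At imaginary frequency, by (3.3), the same source produces a response of at most $2\delta$.

*Proof.* Multiply $\mathcal D$ by the constant $(c_W/Z[0])^{1/2n}$. For uniform $z$, the source with $n$ entries $z$ and $n$ entries $-\bar z$ is $\Lambda\,\mathrm{Re}\,z+i\,\mathrm{Im}\,z$. Since $\mathrm{Tr}\,Q_x=0$, the Lemma gives

$$V^{-1}\ln\mathbb E|\mathcal D(z)|^{2n}\to f_L(\mathrm{Re}\,z),$$

locally uniformly in $z$. Define

$$R=\{0<\mathrm{Re}\,z<2\delta\omega,\ |\mathrm{Im}\,z|<2\omega\},\qquad\eta=\omega^2+\sup_{0\le h\le2\delta\omega}|f(h)-2nmh|.$$

By (2.3), $\eta=o(\omega)$. For $L$ large and then $W$ large,

$$\big|V^{-1}\ln\mathbb E|\mathcal D(z)|^{2n}-2nm\,\mathrm{Re}\,z\big|\le\eta\qquad\text{on }R.\tag{6.2}$$

Let $\rho(H)$ be a probability density of polynomial growth with respect to the Gaussian law, and put

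$$v_\rho(z)=2nm\,\mathrm{Re}\,z+\eta+\frac1V\,\mathbb E\,\rho\ln\frac{\rho}{|\mathcal D(z)|^{2n}}.$$

The zeros of $\mathcal D$ are purely imaginary, so $v_\rho$ is harmonic on $R$. Jensen's inequality states that $\mathbb E\rho\ln(\rho/Y)\ge-\ln\mathbb EY$, with equality when $\rho\propto Y$. By (6.2), it follows that $v_\rho\ge0$ on $R$.

First take $\rho_0\propto|\mathcal D(\delta\omega)|^{2n}$. The case of equality gives $v_{\rho_0}(\delta\omega)\le2\eta$. Harnack's inequality then gives $v_{\rho_0}(z_\pm)\le C\eta$ at $z_\pm=\delta\omega\pm i\omega$. By scaling, $C$ depends only on $\delta$.

Next take $\rho_1\propto|\mathcal D(z_+)\mathcal D(z_-)|^n$, the weight in (4.3). By the case of equality again, $\rho_1$ minimizes $v_\rho(z_+)+v_\rho(z_-)$. Therefore $v_{\rho_1}(z_\pm)\le2C\eta$.

A nonnegative harmonic function in a disc of radius $r$ obeys $|\nabla v|\le2v/r$ at the centre. With $r=\omega\min(\delta,1)$, this gives

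$$\Big|\frac1V\,\mathbb E\,\rho_1\frac{\mathcal D'(z_\pm)}{\mathcal D(z_\pm)}-m\Big|=\frac{|\nabla v_{\rho_1}(z_\pm)|}{2n}\le\frac{2C\eta}{n\,\omega\min(\delta,1)}.$$

As $W\to\infty$, the average on the left tends to $\langle M^{aa}\rangle$ for the indices with source $z_\pm$. These are the indices with $\Sigma_{aa}=1$. By (2.5), the other diagonal entries are minus the complex conjugates of these. The off-diagonal entries vanish, since conjugation by diagonal sign matrices is a symmetry. Finally, $\eta/\omega\to0$. ∎

## VII. The zero-mode integral at finite stiffness

We turn to the regime of Ref. [4], where the frequency is measured in level spacings and is of order $1/V$ per site. There the gradient term was dropped, which amounts to assuming that $M$ lies in $\mathsf G$. At finite stiffness $M$ is an average of many different points of $\mathsf G$, and symmetry alone does not fix its spectrum. We show that it still has just two eigenvalues.

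Fix $J>0$ and an arbitrarily small $\tau>0$. With $|r|$ the $\ell^1$ norm, consider the couplings

$$J(r)=J\,\mathbf 1_{|r|=1}+\sum_{k\ge1}t_k\,2^{-k|r|},\qquad r\neq0,\quad0\le t_k\le\tau.\tag{7.1}$$

They differ from nearest-neighbour couplings by at most $2\tau\,2^{-|r|}$. "Almost every" will refer to independent uniform $t_k$. The use of convexity and of generic couplings follows Ref. [15].

**Theorem 5.** *Let $d\ge3$, $n\ge1$ and $J>0$. For almost every $(t_k)$, the law of $M$ at $A=0$ converges as $L\to\infty$ to that of $mQ$, with $Q$ uniform on $\mathsf G$. In particular, for all complex $\omega$,*

$$\lim_{L\to\infty}\frac{Z[i\omega\Lambda/V]}{Z[0]}=\int_{\mathsf G}dQ\;e^{im\omega\,\mathrm{Tr}\,\Lambda Q}.\tag{7.2}$$

*If moreover $n$ is even and $m>0$, then for every polynomial $P$,*

$$\lim_{\omega\to+\infty}\ \lim_{L\to\infty}\ \langle P(M)\rangle_{i\omega\Lambda/V}=\int_{\mathsf G_{n/2}\times\mathsf G_{n/2}}P(mQ),\tag{7.3}$$

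*where the integral is with respect to the invariant probability measure.*

*Proof.* Nonnegative combinations of nearest-neighbour couplings and of the couplings $\lambda^{|r|}$, $0<\lambda<1$, are reflection positive on the torus [7]. Let $\hat C_L(q)\ge0$ be the Fourier transform of $C_L(r)=\langle\mathrm{Tr}\,Q_0Q_r\rangle$. The infrared bound [7] states that, at $A=0$ and $q\ne0$,

$$\hat C_L(q)\le\frac N{\hat J(0)-\hat J(q)}\le\frac N{J\gamma(q)}.\tag{7.4}$$

In particular, (5.4) holds for these couplings too.

The pressure $\lim V^{-1}\ln Z[0]$ is convex in each $t_k$. By Fubini's theorem, all its partial derivatives exist for almost every $(t_k)$. Fix such a sequence.

Let $h_L\to0$. In the source $h_L\Lambda$, define

$$g_L(\lambda)=\sum_{r\in\mathbb Z^d}\lambda^{|r|}C_L(r),\qquad|\lambda|<1.$$

The derivative of $V^{-1}\ln Z[h_L\Lambda]$ with respect to $t_k$ is $\frac12[g_L(2^{-k})-2n]$. A vanishing source does not change the limiting pressure. By convexity, therefore, each $g_L(2^{-k})$ converges to a limit that does not depend on $(h_L)$. The functions $g_L$ are holomorphic and locally uniformly bounded in the unit disc. By Vitali's theorem they converge there to a function $g$, again independent of $(h_L)$.

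For $0<\lambda<1$, Fourier transformation gives

$$\Big(\frac{1-\lambda}{1+\lambda}\Big)^dg_L(\lambda)=\langle\mathrm{Tr}M^2\rangle+\frac1V\sum_{q\ne0}K_\lambda(q)\,\hat C_L(q),\tag{7.5}$$

where

$$K_\lambda(q)=\prod_{i=1}^d\frac{(1-\lambda)^2}{1-2\lambda\cos q_i+\lambda^2}\in(0,1].$$

First let $h_L\downarrow0$ so slowly that $f_L(h_L)/h_L\to2nm$. By convexity, $\langle\mathrm{Tr}\,\Lambda M\rangle\ge f_L(h_L)/h_L$. Since $\mathrm{Tr}M^2\ge(\mathrm{Tr}\,\Lambda M)^2/2n$, the limit of (7.5) is at least $2nm^2$.

Now take $h_L=0$. The limit of (7.5) is the same, and (7.4) gives

$$\liminf_{L\to\infty}\langle\mathrm{Tr}M^2\rangle_0\ge2nm^2-\frac NJ\int\frac{d^dq}{(2\pi)^d}\,\frac{K_\lambda(q)}{\gamma(q)}.$$

The integral vanishes as $\lambda\uparrow1$, by dominated convergence.

By (3.4), the modulus of every eigenvalue of $M$ is at most $m+o(1)$. Hence all these moduli tend to $m$ in probability. If $m>0$, the condition $\mathrm{Tr}M=0$ forces $n$ eigenvalues of each sign. The law of $M$ is invariant under $\mathsf S(2n)$, so it converges to that of $mQ$. This proves the first statement and (7.2).

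The inner limit in (7.3) is now a ratio of two integrals over $\mathsf G$. Its denominator is positive, by Theorem 2 for one site. The critical manifolds of $\mathrm{Tr}\,\Lambda Q$ are the orbits $\mathsf G_p\times\mathsf G_p$. They are transversally nondegenerate, with $(4/\beta)[(n-p)^2+p^2]$ massive directions [4].

By stationary phase, the $p$-th orbit contributes $O(\omega^{-(2/\beta)[(n-p)^2+p^2]})$. The slowest decay occurs only at $p=n/2$. On that orbit the leading density is a nonzero constant, by replica symmetry. It cancels in the ratio, leaving (7.3). ∎

## VIII. Conclusions

Replica symmetry can break spontaneously in the fermionic σ model. The order parameter $\chi$ vanishes at every nonzero imaginary frequency. For even $n$, $d\ge3$ and large stiffness, it is positive at every alternating real frequency. The manifold favoured by (4.1) and selected in (7.3) is $p=n/2$. This differs from the replica limit, which retains only $p\le2$ and about which we make no claim.

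We have not proved long-range order when a *uniform* real frequency is held fixed as $L\to\infty$. Theorem 4 removes the relative source $\delta$ only after $\omega\to0$, and in Theorem 5 the frequency per site vanishes with the inverse volume. By (4.2), it would suffice to bound the invariant quantity $\langle\mathrm{Tr}M^2\rangle$ from below. Odd $n$ at fixed real frequency is also open, as is Theorem 5 for strictly nearest-neighbour couplings.

## Appendix: Derivation of the determinant representation

For large $W$ the matrix $S$ is positive definite. Let $X_x\in\mathcal H$ be centred Gaussian matrices with

$$\mathbb E\,\mathrm{Tr}(TX_x)\,\mathrm{Tr}(T'X_y)=S_{xy}\,\mathrm{Tr}\,TT'.$$

We first show that

$$\mathbb E\,\mathrm{Det}(H\otimes1+i\hat A)=\mathbb E\,\mathrm{Det}(i\hat X+i\hat A)=\mathbb E\prod_x\mathrm{Det}(X_x+A_x)^W.\tag{A.1}$$

The second equality holds because $W$ is even. For the first, write both determinants as Grassmann integrals. Their exponents are linear in the Gaussian matrices. It is therefore enough to check that the quadratic forms of $H\otimes1$ and $i\hat X$ have the same mean square.

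*Unitary class.* Let $j,k$ be orbital indices and $a,b$ replica indices. The two mean squares are

$$\sum S_{xy}\,\bar\psi_{xja}\psi_{yka}\bar\psi_{ykb}\psi_{xjb}\qquad\text{and}\qquad-\sum S_{xy}\,\bar\psi_{xja}\psi_{xjb}\bar\psi_{ykb}\psi_{yka}.$$

They agree, since the two $\psi$'s anticommute.

*Orthogonal and symplectic classes.* One of $H$, $X$ is real, with indices $r,s$. The other is quaternionic, with doubled indices $u,v$. We use

$$\mathrm{Det}\,K=\int d\xi\,e^{\xi^T\mathcal JK\xi/2},\qquad[xr,ys]=\sum_{u,v}\mathcal J_{uv}\,\xi_{xru}\xi_{ysv}.$$

The covariance of the real matrix has the form $\delta_{rr'}\delta_{ss'}+\delta_{rs'}\delta_{sr'}$. The covariance of $\mathcal J$ times the quaternion matrix has the form $\mathcal J_{uu'}\mathcal J_{vv'}-\mathcal J_{uv'}\mathcal J_{vu'}$. For $H$ the indices include the site. Both covariances carry the factor $S_{xy}$ if $\beta=1$, and $S_{xy}/2$ if $\beta=4$.

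Contracting the quaternion covariance requires one exchange of $\xi$'s, and the resulting sign compensates the factor $i^2$. Both mean squares equal

$$\tfrac12\sum S_{xy}[xr,ys]^2\quad(\beta=1),\qquad-\tfrac14\sum S_{xy}[xr,xs][yr,ys]\quad(\beta=4).$$

This proves (A.1).

Now substitute $X_x+A_x=WY_x$, and shift the contours back to $Y_x\in\mathcal H$. This is allowed because the integrand is a polynomial times a Gaussian. Since $W^2S^{-1}=W-J+O(1/W)$, the average (A.1) is a positive constant, independent of $A$, times

$$\int\prod_x\nu_W(dY_x)\,\exp\Big[\frac12\sum_{x,y}J_{xy}\mathrm{Tr}\,Y_xY_y+\sum_x\mathrm{Tr}\,A_xY_x+O\Big(\frac{1+\|Y\|^2}W\Big)\Big].\tag{A.2}$$

The error is uniform for bounded $A$. Here $\nu_W$ is the invariant probability measure proportional to $e^{-W\mathrm{Tr}Y^2/2}(\mathrm{Det}\,Y)^W\,dY$. Its eigenvalue density is proportional to

$$\prod_a\big(y_a^2\,e^{-y_a^2}\big)^{W/2}\prod_{a<b}|y_a-y_b|^{4/\beta}.$$

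By Laplace's method, the eigenvalues concentrate at distances of order $W^{-1/2}$ from $\pm1$. The region with $k$ positive eigenvalues has relative mass of order $W^{-[k^2+(2n-k)^2]/\beta}$, which is largest only at $k=n$. Hence $\nu_W$ converges weakly to $dQ$.

Outside a fixed ball, the density of $\nu_W$ is at most $e^{-cW\|Y\|^2}$ for some $c>0$. We may therefore pass to the limit in (A.2), uniformly for bounded $A$. The limit is $Z[A]$. ∎

## References

1. F. Wegner, Z. Phys. B **35**, 207 (1979); K. B. Efetov, A. I. Larkin and D. E. Khmelnitskii, Sov. Phys. JETP **52**, 568 (1980).
2. J. J. M. Verbaarschot and M. R. Zirnbauer, J. Phys. A **18**, 1093 (1985).
3. A. Kamenev and M. Mézard, J. Phys. A **32**, 4373 (1999); Phys. Rev. B **60**, 3944 (1999), cond-mat/9903001.
4. I. V. Yurkevich and I. V. Lerner, Phys. Rev. B **60**, 3955 (1999).
5. M. R. Zirnbauer, *Another critique of the replica trick*, cond-mat/9903338.
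6. J. Fröhlich, B. Simon and T. Spencer, Commun. Math. Phys. **50**, 79 (1976).
7. J. Fröhlich, R. Israel, E. H. Lieb and B. Simon, Commun. Math. Phys. **62**, 1 (1978); M. Biskup, *Reflection positivity and phase transitions in lattice spin models*, in Lecture Notes in Math. **1970** (Springer, 2009).
8. T. Spencer and M. R. Zirnbauer, Commun. Math. Phys. **252**, 167 (2004), math-ph/0410032.
9. M. Salmhofer and E. Seiler, Commun. Math. Phys. **139**, 395 (1991); S. Fabbri and L. Goller, arXiv:2606.13075.
10. F. Wegner, Phys. Rev. B **19**, 783 (1979).
11. M. Shcherbina and T. Shcherbina, *Universality for 1d random band matrices: sigma-model approximation*, arXiv:1802.03813.
12. E. Brézin and S. Hikami, Commun. Math. Phys. **223**, 363 (2001).
13. D. Weingarten, Phys. Rev. Lett. **51**, 1830 (1983); C. Vafa and E. Witten, Nucl. Phys. B **234**, 173 (1984); Commun. Math. Phys. **95**, 257 (1984).
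14. A. Deaño, D. Huybrechs and A. Iserles, *The kissing polynomials and their Hankel determinants*, arXiv:1504.07297.
15. R. B. Griffiths, Phys. Rev. **152**, 240 (1966); R. B. Israel, *Convexity in the Theory of Lattice Gases* (Princeton, 1979).
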